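# The role of the dimension in tracking a drifting concept

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction under a fixed, unknown distribution when consecutive target concepts disagree with probability at most $\delta$. The hardest classes of VC-dimension $d$ have optimal mistake rate of order $\sqrt{d\delta}$ for $\delta\le 1/d$. We ask how much of this cost an individual class must pay.

We show that if a class contains a continuous path of concepts shattering $d\ge2$ sets of positive measure, then its distribution-free mistake rate, for $\delta\le1/2$, is at least a constant times $\min\{1,\ d\delta+\sqrt{\delta\log d}\}$. We construct a path-connected class of VC-dimension $d$ that attains this bound, so the logarithm is the correct dependence.

We also construct classes on countable domains whose mistake rate, divided by $\sqrt\delta$, oscillates between an absolute constant and the order of $\sqrt d$ as $\delta\to0$. Hence no parameter of the class alone gives the coefficient of $\sqrt\delta$ to within universal constants for every class.

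## 1 Introduction

A tracking algorithm predicts the labels of random examples while the target concept moves slowly within a known class. Bartlett and Helmbold [3] gave a general algorithm for this problem. Long [11] removed a logarithmic factor from their bound, showing that every class of VC-dimension $d$ can be tracked with mistake rate $O(\sqrt{d\delta})$, where $\delta$ bounds the drift at each trial.

The matching lower bounds need special structure. Bartlett and Helmbold state them for *$d$-suitable* classes, which contain $d$ thresholds that can be moved independently. From the VC-dimension alone they obtain only $\Omega(d\delta)$, and they observe that the class of all functions on $d$ points attains this [3, Section 5.1]. That class is easy because its target is nearly frozen: a point of probability greater than $\delta$ never changes its label. This suggests that $\sqrt{d\delta}$ might be the true rate whenever the target can travel continuously among the concepts that witness the dimension.

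Our main result determines what continuity forces. Call a class *$d$-continuous* if, for some probability measure, it contains a continuous path that shatters $d$ sets of positive measure. For $d\ge2$ and $\delta\le1/2$, the smallest mistake rate of a $d$-continuous class is
$$\Theta\Big(\min\big\{1,\ d\delta+\sqrt{\delta\log d}\big\}\Big).$$
Here mistake rates are worst-case over distributions and asymptotic in time. The result holds for both instantaneous and cumulative loss.

The lower bound assumes nothing about the length or smoothness of the path. It rests on a Ramsey-type lemma for connected spanning subgraphs of the hypercube. The matching class is a version of the Chinese rings puzzle whose rules are given by a Ramsey graph. For $\epsilon\le(\log d)/d$, it can be tracked with mistake rate $\epsilon$ under every distribution at drift rates of order $\epsilon^2/\log d$. The general bound permits only $\epsilon^2/d$.

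One might then look for another dimension to put in place of $d$. Our second result shows that no number independent of $\delta$ serves for all classes. For each $D$ we give a class of VC-dimension $O(D)$ whose mistake rate is $\Theta(\sqrt{D\delta})$ along one sequence $\delta\to0$ and $\Theta(\sqrt\delta)$ along another, with universal constants.

The closest earlier work is [3] and that of Helmbold and Long [9], who proved the $\Omega(\sqrt{d\delta})$ bound for products of thresholds, halfspaces and rectangles. Hanneke, Kanade and Yang [7] treat unknown and varying drift rates. Ma *et al.* [12] give upper bounds under bounded label noise, with lower bounds for halfspaces. We know of no earlier lower bound derived from continuity and dimension alone. In a different model, with a fixed target and abrupt changes of distribution, Aberlé, Quinn and Saday [1] give a dimension that determines the mistake bound up to a logarithmic factor. We credit the techniques we borrow where they are used.

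Section 2 fixes the model. Section 3 proves the lower bound for continuous classes, and Section 4 gives the matching example. Section 5 constructs the oscillating classes. Three lemmas are proved in the Appendix.

## 2 Definitions and Notation

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Let $F$ be a class of measurable functions from a domain $X$ to $\{0,1\}$. We identify functions with subsets of $X$ when convenient.

Examples $x_1,x_2,\dots$ are drawn independently from a distribution $P$. A sequence $\mathbf f=(f_1,f_2,\dots)$ from $F$, fixed in advance, is *$\delta$-slow* if $P(f_t\ne f_{t+1})\le\delta$ for all $t$. At trial $t$ a strategy $Q$ sees $x_t$, predicts $f_t(x_t)$, and then receives this label. It may be randomized and may know $F$ and $\delta$, but it does not know $P$ or $\mathbf f$.

Let $M_t$ be the indicator of a mistake at trial $t$. The instantaneous and cumulative mistake rates are
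$$R^+(F,\delta)=\inf_Q\limsup_{t\to\infty}\sup_{P,\mathbf f}E(M_t),\qquad R^-(F,\delta)=\inf_Q\liminf_{t\to\infty}\sup_{P,\mathbf f}\frac1t\sum_{i=1}^tE(M_i),$$
where the suprema are over distributions and their $\delta$-slow sequences. Clearly $R^-\le R^+$. We prove lower bounds for $R^-$ and upper bounds for $R^+$, so every bound applies to both.

The class $F$ is **$d$-continuous** if there are a probability measure $\mu$, sets $A_1,\dots,A_d$ of positive $\mu$-measure, and functions $h_s\in F$ for $s\in[0,1]$, such that

- for every $s$, $\mu(h_{s'}\ne h_s)\to0$ as $s'\to s$, and
- for every $z\in\{0,1\}^d$ there is an $s_z$ such that $h_{s_z}$ equals $z_i$ throughout $A_i$ for each $i$.

For example, consider the sets $\{x\in\mathbb R^n:\phi(\theta,x)>0\}$, where $\phi$ is continuous, $\theta$ ranges over a path-connected space, and each $\phi(\theta,\cdot)$ vanishes only on a Lebesgue null set. If $d$ points are shattered with nonzero values of $\phi$, this class is $d$-continuous. Take $\mu$ Gaussian, take the $A_i$ to be small balls, and apply dominated convergence.

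The *cube* is the graph on $\{0,1\}^n$ whose edges join vectors that differ in one coordinate, the *direction* of the edge. We use three known facts about a nonempty set $V\subseteq\{0,1\}^n$ of VC-dimension $v$.

- **(F1)** $V$ shatters at least $|V|$ sets of coordinates (Pajor [13]).
- **(F2)** The cube edges with both ends in $V$ can be oriented so that every outdegree is at most $v$ (Haussler, Littlestone and Warmuth [8]).
- **(F3)** The set $V^{\oplus u}$ of vectors within Hamming distance $u$ of $V$ has VC-dimension at most $5(v+u)$ (Auer and Long [2]; see [3, Section 3.2]).

## 3 Lower Bounds

We first isolate a property, weaker than suitability, that makes tracking hard. We then show that every continuous class has it.

### 3.1 Writable classes

Say that $F$ is **$k$-writable** if for every $N$ there are disjoint $N$-point sets $B_1,\dots,B_k$, a further point $x_0$, and a labeling $g$ of these $kN+1$ points with the following property. For each $z\in\{0,1\}^k$, a sequence of at most $kN$ single-label changes turns $g$ into a labeling equal to $z_i$ on each $B_i$. Every labeling in the sequence is realized by a member of $F$, and the label of $x_0$ never changes.

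A $k$-writable class is $k'$-writable for $1\le k'\le k$. The next proof uses repeated phases as in [3, Theorem 10]. The route to $z$ may leak information about any of its bits, so we measure the leak by entropy.

**Lemma 1:** *If $F$ is $k$-writable and $0<\delta\le1/(4k)$, then $R^-(F,\delta)\ge\sqrt{k\delta}/120$.*

**Proof** Let $N=\lfloor1/(2\sqrt{k\delta})\rfloor\ge1$. Give each point of each $B_i$ probability $\delta$, and give $x_0$ the remainder. The sets $B_i$ have total probability $kN\delta\in[\sqrt{k\delta}/4,\sqrt{k\delta}/2]$.

Divide time into phases of $3kN$ trials. In each phase choose a fresh uniform $z$. Move from $g$ to $z$ in the first third, stay there in the second third, and retrace the route in the last third. The resulting sequence is $\delta$-slow.

Fix a trial $t$ in a middle third. Let $W$ consist of the earlier labeled examples and the strategy's random choices. The vector $z$ is independent of the unlabeled points, the earlier phases and the random choices. Given these, only the labels of this phase's examples in $\bigcup B_i$ remain to be specified. Their expected number is at most $2kN\cdot kN\delta\le k/2$. Hence the conditional entropy satisfies $H(z\mid W)\ge k/2$.

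Let $e_i$ be the mistake probability given $x_t\in B_i$, and let $\bar e$ be the average of the $e_i$. Write $H_2$ for the binary entropy function. By Fano's inequality and concavity,
$$k/2\le\sum_iH(z_i\mid W)\le\sum_iH_2(e_i)\le kH_2(\bar e).$$
Thus $\bar e>1/10$, and $E(M_t)\ge\sqrt{k\delta}/40$. One third of the trials are of this kind. □

### 3.2 Continuous classes

The next lemma replaces an arbitrary continuous path by a finite graph. Each edge of the graph can be crossed in small steps while everything else stays fixed.

**Lemma 2:** *If $F$ is $d$-continuous, there is a connected spanning subgraph $G$ of the cube $\{0,1\}^d$ with the following property. For every $N$ there are disjoint $N$-point sets $B_1,\dots,B_d$ such that, for each edge $\{y,y'\}$ of $G$ with direction $i$, there are $g_0,\dots,g_N\in F$ satisfying:*

1. *every $g_l$ equals $y_j$ on $B_j$ for all $j\ne i$;*
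2. *$g_0$ equals $y_i$ on $B_i$, and $g_N$ equals $y_i'$ on $B_i$;*
3. *consecutive functions differ at exactly one point of $B_i$.*

The proof is in the Appendix.

The graph $G$ may have exponentially large diameter. However, the adversary can ignore a coordinate by giving it probability zero, and this creates shortcuts. The following lemma finds logarithmically many coordinates that can be written in a single pass.

**Lemma 3:** *Let $G$ be a connected spanning subgraph of the cube $\{0,1\}^d$. There are distinct coordinates $j_0,\dots,j_k$, with $k\ge\frac12\log d-5$, and bits $r_0,\dots,r_k$ with the following property. For every $l$ and every choice of bits $z_{l+1},\dots,z_k$, some edge of $G$ with direction $j_l$ has the values $r_0,\dots,r_{l-1}$ at $j_0,\dots,j_{l-1}$ and the values $z_{l+1},\dots,z_k$ at $j_{l+1},\dots,j_k$.*

**Proof** Say that an edge *shows* a pattern on a set of coordinates if one of its ends has that pattern.

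*Ordering the coordinates.* Let $I\subseteq[d]$ be nonempty. Every pattern on $I$ is shown by an edge with direction in $I$, since we can walk from a vertex with that pattern to a vertex without it. So for some $i\in I$, the edges with direction $i$ show at least a fraction $1/|I|$ of the patterns on $I$, and hence also of those on $I\setminus\{i\}$. Starting with $I=[d]$, remove such coordinates one at a time and renumber them in order of removal. Now, for each $i$, the edges with direction $i$ show at least a fraction $1/d$ of the patterns on $\{i+1,\dots,d\}$.

*Shattering a random set.* Put $m=\lceil\sqrt d\rceil$ and $p=1/(2m)$. A *$p$-random* set contains each coordinate independently with probability $p$. We claim that a set $V$ of patterns with density $\rho$ shatters a $p$-random set with probability at least $\rho^{1/m}$.

We use the device of Bollobás and Thomason [5]. The union of $m$ independent $p$-random sets can be coupled to lie inside a uniformly random set. By (F1), that set is shattered with probability at least $\rho$. When it is, all $m$ sets are shattered, which proves the claim.

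*Fixing the lower coordinates.* Let $J\subseteq[d]$ be $p$-random, and write $J_{<i}$ and $J_{>i}$ for its parts below and above $i$. By the pigeonhole principle there is a pattern $\kappa_i$ on $J_{<i}$, chosen as a function of $J_{<i}$ alone, such that the edges with direction $i$ and pattern $\kappa_i$ show at least a fraction $2^{-|J_{<i}|}/d$ of the patterns on $\{i+1,\dots,d\}$.

Call $i\in J$ *good* if these edges show every pattern on $J_{>i}$. By the claim and Jensen's inequality,
$$\Pr(i\text{ is good}\mid i\in J)\ge E\left(2^{-(|J_{<i}|+\log d)/m}\right)\ge2^{-(pd+\log d)/m}>\frac13,$$
because $pd/m\le1/2$ and $(\log d)/\sqrt d<1.07$. So for some $J$ the set $S$ of good coordinates has size at least $pd/3\ge\sqrt d/12$.

*Making the patterns agree.* We finish with the usual greedy proof of Ramsey's theorem. Let $j_0$ be the least element of $S$. Let $r_0$ be a most common value of $\kappa_i(j_0)$ among the other $i\in S$. Keep only those $i$ with this value, and repeat.

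A set of size $n$ leaves one of size at least $\lfloor n/2\rfloor$. We therefore obtain $j_0<\dots<j_k$ with $k\ge\lfloor\log|S|\rfloor\ge\frac12\log d-5$, and with $\kappa_{j_l}(j_a)=r_a$ whenever $a<l$. Since each $j_l$ is good, the required edges exist. □

**Theorem 4:** *If $F$ is $d$-continuous, $d\ge2$ and $0<\delta\le1/2$, then*
$$R^-(F,\delta)\ge\frac1{500}\min\left\{1,\ d\delta+\sqrt{\delta\log d}\right\}.$$

**Proof** Take $G$ from Lemma 2. One edge, crossed in $N+1$ steps, shows that $F$ is 1-writable: let $x_0$ be the last point to change.

If Lemma 3 gives $k\ge1$, then $F$ is also $k$-writable. Use the sets $B_{j_1},\dots,B_{j_k}$, a point $x_0\in B_{j_0}$, and the initial labeling given by $r$. To write $z$, consider $l=k,k-1,\dots,1$ in turn. Whenever $z_l\ne r_l$, cross the edge with direction $j_l$ supplied by Lemma 3. On the chosen points, each crossing begins with the labeling at which the previous one ended. It takes $N$ steps and leaves $x_0$ unchanged.

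Since $\max\{1,\frac12\log d-5\}\ge(\log d)/12$, the class is $k$-writable for $k=\lceil(\log d)/12\rceil$. By Lemma 1,
$$R^-(F,\delta)\ge\sqrt{\delta\log d}\,/416\qquad\text{if }\delta\le1/(4k).\tag{3.1}$$

For the linear term we repeat the argument of [3, Section 5.1] periodically. Let $n=\min\{d-1,\lfloor1/(2\delta)\rfloor\}$. Give probability $\delta$ to each of $n$ points of a shattered set, and give the remainder to another of its points, whose label stays fixed. At each trial redraw one of the $n$ labels at random, in cyclic order. Each point has gone unseen since its last redrawing with probability at least $(1-\delta)^n\ge1/2$. Hence
$$R^-(F,\delta)\ge n\delta/4\ge\min\{d\delta/8,\ 1/16\}.\tag{3.2}$$

If $d\delta>1/4$, then (3.2) gives $R^-\ge1/32$. Otherwise $\delta\le1/(4d)\le1/(4k)$, and the two bounds give $d\delta+\sqrt{\delta\log d}\le424\,R^-$. □

## 4 Upper Bounds

We now show that the logarithm lost in the last step of Lemma 3 cannot be recovered by any choice of distribution.

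### 4.1 A class of rings

In the Chinese rings puzzle, a ring can move only when all earlier rings are in prescribed positions (see [10]). We choose these positions at random, as in Erdős's construction of Ramsey graphs [6].

Fix $d\ge2$ and put $K=\lceil2\log d\rceil+1$, so that $3\le K\le4\log d$. Choose bits $\kappa_{ij}$, for $1\le j<i\le d$, with the following property.

> **(R)** There are no $K$-element sets $I,J\subseteq[d]$ with $\max J<\min I$ such that, for each $j\in J$, the bit $\kappa_{ij}$ is the same for all $i\in I$.

Such bits exist, because uniformly random bits violate (R) with probability at most $\binom d{2K}2^{-K(K-1)}<1$.

The domain is $[d]\times(0,1]$, and we call $\{i\}\times(0,1]$ *block $i$*. A vector $a\in[0,1]^d$ is *legal* if, for some $i$,
$$a_j=\kappa_{ij}\ \text{ for all }j<i,\qquad a_j\in\{0,1\}\ \text{ for all }j>i.$$
The class $F_d$ consists of the functions $f_a$ for legal $a$, where $f_a(i,x)=1$ if and only if $x\le a_i$. Block $i$ is *open* if $0<a_i<1$. At most one block is open at a time, and when block $i$ is open we have $a_j=\kappa_{ij}$ for all $j<i$.

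Every vector in $\{0,1\}^d$ is legal (take $i=1$), and no two points of one block are shattered. So $F_d$ has VC-dimension $d$.

The legal vectors form a union of line segments between vertices of the cube. By induction on $i$, two vertices that agree above coordinate $i$ are joined by a legal path: set the lower coordinates to the values $\kappa_{ij}$, slide coordinate $i$, and set the lower coordinates as required. Thus $F_d$ is path-connected under the uniform measure, and it is $d$-continuous.

The next lemma shows that opening many blocks requires exponentially much drift. The *drift of an interval* of trials is the sum of $P(f_u\ne f_{u+1})$ over consecutive trials $u,u+1$ in it. Write $\log^+x=\max\{0,\log x\}$.

**Lemma 5:** *Let $\mathbf f$ be a $\delta$-slow sequence from $F_d$, and let $\beta,\Delta>0$. Let $S$ be a set of blocks, each of probability greater than $\max\{\beta,\delta\}$. If every block of $S$ is open at some time in an interval of drift at most $\Delta$, then*
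$$|S|\le4K+3K\log^+\frac{\Delta}{K\beta}.$$

**Proof** Let $\ell=\lfloor(|S|-K)/(3K)\rfloor$, so that $|S|<4K+3K\ell$. We may assume $\ell\ge1$. Let $S_0$ be the $K$ highest-numbered blocks of $S$, and let $S_1,\dots,S_\ell$ be the following groups of $3K$ blocks, in descending order. Call an interval *$r$-busy* if at least $K$ blocks of $S_r$ are each open at some time in it. The given interval is 0-busy.

Consider an $r$-busy interval with $r<\ell$, and choose $K$ blocks $i\in S_r$ that are open during it. By (R), fewer than $K$ blocks $j\in S_{r+1}$ have the same bit $\kappa_{ij}$ for all these $i$. So for at least $2K$ blocks $j\in S_{r+1}$, the coordinate $a_j$ takes both values 0 and 1 in the interval.

This has two consequences. First, the interval has drift at least $2K\beta$. Second, each of these $2K$ blocks is open at some time in the interval, since a block of probability greater than $\delta$ cannot change entirely in one step. These times are distinct, so the interval splits into two disjoint $(r+1)$-busy intervals.

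By induction the given interval contains $2^{\ell-1}$ disjoint $(\ell-1)$-busy intervals. Hence $\Delta\ge2^\ell K\beta$, which gives the bound. □

### 4.2 The tracking strategy, and its mistake rate

Let $m=\lfloor\sqrt{K/\delta}\rfloor$. At trial $t>m$, the *window* consists of $x_{t-m},\dots,x_t$. Sort the window's points within each block, breaking ties at random. If a point is not alone in its block, its *neighbor* is its predecessor, or its successor if it comes first.

If $x_t$ has a neighbor, the strategy predicts the label observed for that neighbor. Otherwise it predicts the most recent label observed in the block of $x_t$, however old. If there is none, it predicts 0.

**Theorem 6:** *For $d\ge2$ and $0<\delta\le1/2$,*
$$R^+(F_d,\delta)\le d\delta+58\sqrt{\delta\log d}.$$

**Proof** Fix $P$, a $\delta$-slow sequence, and $t>m$.

*Case 1: $x_t$ has a neighbor.* Let $U$ be the set on which $f_{t-m},\dots,f_t$ do not all agree, so that $P(U)\le m\delta$. A mistake requires either that the neighbor lies in $U$, or that $f_t$ separates $x_t$ from its neighbor.

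Each point is the neighbor of at most two others. Also, $f_t$ is a threshold on one block and constant on each of the rest, so it separates at most two points from their neighbors. The unlabeled points of the window are exchangeable. Mistakes in this case therefore have probability at most
$$2m\delta+\frac2{m+1}\le3\sqrt{K\delta}.$$

*Case 2: $x_t$ has no neighbor.* Let $w_i$ be the probability of block $i$. Blocks with $w_i\le\delta$ contribute at most $d\delta$. The probability that $x_t$ is the first example ever seen in its block is $\sum_iw_i(1-w_i)^{t-1}\le d/t$. We bound the remaining mistakes.

Suppose $w_i>\delta$. Throughout any interval in which block $i$ is never open, all its points have one unchanging label. So the block causes no remaining mistake unless it has been open at some time up to $t$. Let $t-\tau_i$ be the last such time, and put $n_i=\max\{m,\tau_i-1\}$.

A remaining mistake in block $i$ requires that $x_t$ lies in the block and the previous $n_i$ examples do not. This has probability
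$$b_i=w_i(1-w_i)^{n_i}\le\min\left\{w_i,\ \frac1{n_i+1}\right\}.$$
If $b_i>\beta$, then $w_i>\beta$, $\tau_i<1/\beta$ and $\beta<1/m$. All blocks with $b_i>\beta$ have therefore been open within a single interval of drift at most $\delta/\beta$. Since $\delta/K\le1/m^2$, Lemma 5 gives
$$|\{i:b_i>\beta\}|\le4K+6K\log\frac1{m\beta}\qquad(0<\beta<1/m).$$
Integrating,
$$\sum_ib_i=\int_0^{1/m}|\{i:b_i>\beta\}|\,d\beta\le\left(4+\frac6{\ln2}\right)\frac Km\le26\sqrt{K\delta}.$$

The two cases give $E(M_t)\le d\delta+29\sqrt{K\delta}+d/t$, uniformly in $P$ and $\mathbf f$. Finally, $K\le4\log d$. □

Theorems 4 and 6 together give the main result.

**Corollary 7:** *For $d\ge2$ and $0<\delta\le1/2$, the infimum of $R^+(F,\delta)$ over $d$-continuous classes is within universal constant factors of $\min\{1,\ d\delta+\sqrt{\delta\log d}\}$. The same holds for $R^-$. The class $F_d$ attains this order for all such $\delta$.*

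## 5 Oscillating Mistake Rates

We now drop the continuity assumption. The classes in this section are unions of finite pieces. Each piece is hard at one drift rate, but any bounded number of its members overlap very little, and this makes it easy at much larger drift rates.

Fix a positive integer $D$. For an integer $q$, let $s=Dq$ and consider the grid $[s]\times[q]$, whose *columns* are indexed by $[s]$. A *curve* is the graph of a function from $[s]$ to $[q]$. Its *segments* are its intersections with the first $l$ columns, for $0\le l\le s$.

**Lemma 8:** *For every $k_0$ and all sufficiently large $q$, there is a list of $q^{9D}$ curves with the following properties.*

1. *Among any $k$ members, $1\le k\le k_0$, some member has at most $27D$ points that lie on two or more of the others.*
2. *Consider any condition that prescribes, for at most $2s$ points, whether each lies on the curve. If a uniformly random curve meets the condition with probability $\pi\ge q^{-6D-1}$, then at least a fraction $\pi/2$ of the list meets it.*

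We also need a form of the exception tracking strategy of [3] with no fixed number of exceptions. The idea is due to Long [11].

**Lemma 9:** *For every nonempty class $F'$ of VC-dimension $v$ and every $m$, there is a strategy using the last $m$ labeled examples with the following property. If $f_{t-m},\dots,f_t$ are any functions that all agree with one member of $F'$ outside a set of probability at most $\beta$, then $E(M_t)\le12\beta+11(v+1)/(m+1)$.*

Both lemmas are proved in the Appendix.

**Theorem 10:** *For every positive integer $D$ there is a 1-writable class $F$ on a countable domain, of VC-dimension at most $27D+2$, such that*
$$\limsup_{\delta\to0}\frac{R^-(F,\delta)}{\sqrt\delta}\ge\frac{\sqrt D}{192}\qquad\text{and}\qquad\liminf_{\delta\to0}\frac{R^+(F,\delta)}{\sqrt\delta}\le83.$$

**Proof** We choose grids inductively. Suppose the first $j-1$ grids have $n_{j-1}$ points in total. Choose a positive $\eta_j\le1/j$, smaller than its predecessors, with
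$$(n_{j-1}+54D)\sqrt{\eta_j}\le1.\tag{5.1}$$
Put $k_j=\lfloor4/\sqrt{\eta_j}\rfloor+1$. Choose $q_j\ge8$, larger than its predecessors, and a list satisfying Lemma 8 with $k_0=k_j$. Let $X$ be the disjoint union of the grids, and let $F$ consist of all segments of all listed curves. The curves are arbitrarily long, so $F$ is 1-writable.

*The dimension.* A shattered set of size $v\ge3$ lies on one curve, so its points are in distinct columns of one grid. Let $x$ be its last point, and let $y,z$ be two others. Consider segments that cut out the whole set, the set without $y$, and the set without $z$. Each contains $x$, so it has the same trace on the set as its whole curve. Thus three distinct listed curves share $v-2$ points. Property 1 gives $v\le27D+2$.

*The hard drift rates.* Let $q=q_j$, $s=Dq$ and $\delta=1/(sq)$, so that $\sqrt{D\delta}=1/q$. Let $P$ be uniform on grid $j$. In each phase choose a fresh uniformly random member of its list. Grow the segment for $s$ trials, hold the whole curve for $s$ trials, and shrink it to the empty set for $s$ trials. This sequence is $\delta$-slow.

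Fix a trial $t$ in a middle third. With probability at least $(1-1/s)^{2s}\ge1/16$, the column of $x_t$ contains no earlier example of the phase. Condition on any unlabeled points with this property.

Let $y$ be the vector of earlier labels in the phase, and let $\pi(y)$ be the probability it would have if the curve were uniform over *all* curves. The entropy of $\pi$ is at most
$$2sH_2(1/q)\le2D\log(eq)\le3D\log q.$$
By Markov's inequality, the vectors with $\pi(y)\ge q^{-6D}$ have total $\pi$-probability at least $1/2$.

The column of $x_t$ is new. So for each such $y$ and either label of $x_t$, a uniform curve produces that pair with probability at least $\pi(y)/q$. By Property 2, a random member of the list produces it with probability at least $\pi(y)/(2q)$.

Earlier phases are independent of the current curve. Whatever the strategy predicts, its conditional mistake probability is therefore at least $1/(4q)$. Thus $E(M_t)\ge1/(64q)$, and $R^-(F,\delta)\ge\sqrt{D\delta}/192$.

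*The easy drift rates, with $P$ known.* Let $\eta=\eta_j$, let $P$ be any distribution on $X$, and suppose the targets are $\eta$-slow. Let $L$ be the set of points of probability at most $\eta$. Call a listed curve $C$ *big* if $P(C\cap L)>\sqrt\eta$. By (5.1), no curve in the first $j-1$ grids is big.

Take any collection of at most $k_j$ big curves. The grids are disjoint, so Property 1 gives a member with at most $27D$ points on two or more of the others. Delete these points from that member, set it aside, and repeat with the rest. No point then lies on three of the trimmed curves, since the first of the three to be set aside would have lost it.

Each trimmed curve meets $L$ in probability at least $\sqrt\eta-27D\eta\ge\sqrt\eta/2$. So the collection has at most $4/\sqrt\eta<k_j$ members. It follows that there are fewer than $k_j$ big curves altogether, and we can trim all of them in this way. Write $C'$ for the trimmed version of $C$.

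Let $F'$ consist of the empty set and the sets $f\cap C'\cap L$, where $f$ is a segment of a big curve $C$. If $F'$ shattered three points, the dimension argument above would give three trimmed curves through one point. So $F'$ has VC-dimension at most 2.

The set $f_t\cap L$ differs from a member of $F'$ in probability at most $\sqrt\eta$. Indeed, if $f_t$ is a segment of a big curve, the difference is at most $27D\eta$, and otherwise we can use the empty set.

Put $m=\lfloor1/\sqrt\eta\rfloor$. Lemma 9 applies to the functions $f_u\cap L$ with $\beta=2\sqrt\eta$. It gives a strategy whose mistakes on $L$ have probability at most $57\sqrt\eta$.

Labels outside $L$ never change. Choose $m'\ge m$ with $e^{-\eta m'}\le\sqrt\eta$, and predict these labels by looking them up among the last $m'$ examples. We obtain a strategy $Q_P$ with mistake probability at most $58\sqrt\eta$. It uses only the last $m'$ examples, and $m'$ does not depend on $P$.

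*Removing the knowledge of $P$.* Let $\delta=\eta/2$, and suppose the targets are $\delta$-slow for an unknown $P$. At trial $t>m'$ use $Q_{\hat P}$, where $\hat P$ is the empirical distribution of $x_1,\dots,x_t$.

By Chebyshev's inequality, the sequence $f_{t-m'},\dots,f_t$ is $\eta$-slow for $\hat P$ except with probability at most $m'/(\delta t)$. Given $\hat P$, the last $m'+1$ points are a sample without replacement from the $t$ observed points. This can be coupled with an independent sample from $\hat P$ so that they differ with probability at most $(m'+1)^2/t$. Hence
$$E(M_t)\le58\sqrt{2\delta}+\frac{m'}{\delta t}+\frac{(m'+1)^2}t,$$
uniformly in $P$ and $\mathbf f$. So $R^+(F,\delta)\le83\sqrt\delta$ for every $\delta=\eta_j/2$. □

**Corollary 11:** *Let $R$ be either $R^+$ or $R^-$. There are no constants $c,C>0$ and no real parameter $p(F)\ge0$ such that*
$$c\sqrt{p(F)\delta}\le R(F,\delta)\le C\sqrt{p(F)\delta}$$
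*holds for every class $F$ of finite VC-dimension and all $\delta$ below a threshold depending on $F$. This remains true if we consider only classes whose rate has order $\sqrt\delta$ as $\delta\to0$.*

**Proof** The classes of Theorem 10 have rate of order $\sqrt\delta$, by Lemma 1 and the $O(\sqrt{d\delta})$ bound of [11]. For these classes the inequalities would give $C/c\ge\sqrt D/(192\cdot83)$ for every $D$. □

## 6 Conclusions

For a $d$-continuous class of VC-dimension $d$ and small $\delta$, the coefficient of $\sqrt\delta$ in the mistake rate lies between the orders $\sqrt{\log d}$ and $\sqrt d$. Both extremes occur. For general classes, the coefficient need not settle within any universal factor as the drift tends to zero.

The class $F_d$ also separates the two kinds of drift studied by Bartlett and Helmbold. With a fixed target and a distribution drifting at a small rate $\gamma$, every class of VC-dimension $d\ge3$ has instantaneous mistake rate $\Omega(\sqrt{d\gamma})$ [3, Theorem 11]. For $F_d$ under slow target drift, $d$ is replaced by $\log d$, even though the class is path-connected.

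The oscillating classes rely on the discreteness of their domains. We do not know which regularity conditions on a class make $R^+(F,\delta)/\sqrt\delta$ converge.

## Appendix

### Proof of Lemma 2

The use of subsequences below resembles the extraction of ordered configurations from double limits in stability theory (see [4]).

**Proof** Let $\Gamma_n\subset[0,1]$ consist of the multiples of $2^{-n}$ and the parameters $s_z$. For each $i$ choose sets $A_i\supseteq A_i^1\supseteq A_i^2\supseteq\cdots$ of positive measure such that every $h_s$ with $s\in\Gamma_n$ is constant on $A_i^n$. This is possible because $\Gamma_n$ is finite.

Each $s\in\Gamma_n$ then has a pattern in $\{0,1\}^d$ on $(A_1^n,\dots,A_d^n)$, and every pattern occurs. Joining the patterns of consecutive elements of $\Gamma_n$ gives a connected graph on $\{0,1\}^d$, whose edges may change several coordinates. Choose a spanning tree $T_n$ of this graph.

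We now pass to subsequences of the indices $n$, renumbering each time. The sets $A_i^n$ remain nested. First arrange that all the trees $T_n$ equal one tree $T$.

For each edge $e=\{u,v\}$ of $T$ there are parameters $a_n(e),b_n(e)$ with patterns $u,v$ at stage $n$, and $|a_n(e)-b_n(e)|\to0$. By compactness we may assume that both converge to some $c(e)$. By continuity, $h_{a_n(e)}$ and $h_{b_n(e)}$ converge to $h_{c(e)}$ in measure. Along a further subsequence they converge, for every $e$, outside a single null set.

Choose $x_i^n\in A_i^n$ outside that null set, and write $x^n=(x_1^n,\dots,x_d^n)$. Pass to a subsequence on which, for every $e$, the pattern of $h_{c(e)}$ on $x^n$ is a fixed vector $w(e)$. By pointwise convergence we can thin the sequence once more so that $h_{a_n(e)}$ and $h_{b_n(e)}$ agree with $h_{c(e)}$ on $x^m$ whenever $m<n$. We have proved the following.

> For every edge $e$ of $T$, each of its ends $u$, and every $n\ge1$, some $\psi_n\in F$ has pattern $w(e)$ on $x^m$ for all $m<n$, and pattern $u$ on $x^m$ for all $m\ge n$.

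For each such $e$ and $u$, with $w=w(e)$, put into $G$ the path through the vertices
$$(w_1,\dots,w_i,u_{i+1},\dots,u_d),\qquad i=0,\dots,d,$$
omitting repetitions. Both ends of $e$ are then joined to $w(e)$. So $G$ is a connected spanning subgraph of the cube, and it does not depend on $N$.

Given $N$, let $B_i=\{x_i^m:(i-1)N<m\le iN\}$. If one of these paths has an edge with direction $i$, the functions $\psi_{(i-1)N+1},\dots,\psi_{iN+1}$ cross it as required. Reversing their order crosses it the other way.

Every direction occurs in $G$, and these functions separate the $N$ listed points of $B_i$, so $|B_i|=N$. Finally, the sets $B_i$ are disjoint because the shattered sets $A_i$ are disjoint. □

### Proof of Lemma 8

**Proof** Choose the members independently and uniformly. We show that each property fails with probability tending to 0 as $q\to\infty$.

Suppose $k\le k_0$ members violate Property 1. The *multiplicity* of a point is the number of these members through it. The points of multiplicity at least 3 have total multiplicity greater than $27Dk$. So some $p$ of them have total multiplicity $I$, where $27Dk<I\le27Dk+k$ and $p\le I/3$.

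The number of possible incidence patterns between $k$ members and $p$ points is bounded in terms of $D$ and $k_0$. A specified set of $I$ incidences occurs with probability at most $q^{-I}$. The expected number of occurrences of each pattern is therefore at most
$$q^{9Dk}(Dq^2)^pq^{-I}\le D^pq^{9Dk-I/3}\to0.$$

For Property 2, a Chernoff bound shows that a given condition fails with probability at most $\exp(-q^{9D}\pi/8)\le\exp(-q^2/8)$. There are at most $(2sq+1)^{2s}$ conditions, which is $\exp(O(q\log q))$ for fixed $D$. A union bound completes the proof. □

### Proof of Lemma 9

**Proof** List $x_{t-m},\dots,x_t$ in uniformly random order. Let $V\subseteq\{0,1\}^{m+1}$ be the set of labelings of this list by $F'$. The *level* of a vector is its Hamming distance from $V$.

For each $u$, orient the edges within $V^{\oplus u}$ by (F2), in a way that depends only on the list. Give each cube edge its orientation in $V^{\oplus u}$, where $u$ is the larger level of its two ends. By (F3), a vertex of level $u$ has outdegree at most
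$$5(v+u)+5(v+u+1)\le10(v+u+1).$$
The $m$ known labels determine an edge, and the strategy predicts according to its head. It errs exactly when this edge points away from the true label vector.

Let $U$ be the exceptional set, and let $b$ be the number of list entries in $U$. Condition on the list and on which trial produced each entry in $U$. This determines the true label vector, whose level is at most $b$. If $x_t\notin U$, then $x_t$ is equally likely to be any of the other $m+1-b$ entries. The conditional mistake probability is then at most
$$\min\left\{1,\ \frac{10(v+b+1)}{m+1-b}\right\}\le\frac{11(v+b+1)}{m+1}.$$
The lemma follows from $E(b)\le(m+1)\beta$ and $\Pr(x_t\in U)\le\beta$. □
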